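# THE PRICE OF AN UNKNOWN PARTITION IN PARTIALLY LINEAR BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a partially linear bandit, $p$ features affect the reward linearly and $q$ features act through a function in a reproducing kernel Hilbert space. Existing guarantees add the costs of the two components and require the agent to know which features are which. We show that this requirement cannot in general be removed, and determine its price for fixed $q$. For the Matérn-$\nu$ kernel, with a cube as the action set and $\ell_1$-bounded coefficients, the minimax regret without the partition is
$$p\sqrt T+\min\Big\{(p+1)^{\frac{\nu}{2\nu+q}}\,T^{\frac{\nu+q}{2\nu+q}},\ T^{\frac{2\nu+q}{3\nu+q}}\Big\},$$
up to a logarithmic factor and truncation at $T$. Thus a power of the number of linear features multiplies the nonparametric rate. This factor disappears if the partition is revealed, and also if the linear component is absent. For the RBF kernel with $d=p+q$ features, $p\ge1$, and contexts and coefficients in the Euclidean unit ball, the minimax regret is $\widetilde\Theta(\min\{T,(d+d^{q/2})\sqrt T\})$. In that setting, ignorance of the partition is free up to logarithms exactly when $q\le2$.

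## 1 INTRODUCTION

Reward models for sequential decisions must balance flexibility against the cost of exploration. Anonymous (2026) propose the partially linear contextual bandit as a compromise, in which some features enter the reward linearly and the rest enter through an unknown smooth function. They state an additive regret bound for their algorithm PartLinUCB. They also give an additive lower bound on a product action set, which for the Matérn kernel is $\Omega(p\sqrt T+T^{(\nu+q)/(2\nu+q)})$.

These results take the partition of the features as given, and a natural improvement would be to learn it. There is reason to expect this to be cheap. The partition has only $O(q\log d)$ bits, and when a reward on the cube depends on a few unknown coordinates, finding them costs only a logarithmic factor (Tyagi & Gärtner, 2013). We therefore ask:

*can an agent keep the additive rate without being told which features are linear?*

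In general it cannot. To check a feature for nonlinearity, the agent must move it away from the value that would be best if it were linear. Moving an irrelevant feature is free. Moving a linear feature incurs regret, and the agent pays this for every feature in doubt throughout a nonparametric search.

**Contributions.** Throughout, $q$ is fixed and known, and $\alpha=\nu/(2\nu+q)$.

- **Regret lower bound.** For the Matérn kernel on the cube, suppose that $u$ of the linear features are not known to be linear. The nonparametric term then grows from $T^{1-\alpha}$ to $\min\{(u+1)^\alpha T^{1-\alpha},T^{(2\nu+q)/(3\nu+q)}\}$ (Theorem 2).
- **Matching algorithm.** PartLinElim attains the lower bound within a factor $O(\log(2dT))$ for all $p$, $u$ and $T$ (Theorem 1).
- **Beyond product sets.** On the Euclidean ball the price is governed by $d^q$ rather than $d$ (Theorems 3 and 4). For the RBF kernel our bounds match up to logarithms for all $d$ and $T$, even with adaptively chosen contexts. For the Matérn kernel they match for fixed action sets once $T\ge d^{q+2+4\nu/q}$.

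## 2 Related Works

**Linear and Kernelized Bandits.** The two terms in the additive lower bound come from Dani et al. (2008) and Scarlett et al. (2017), whose bump construction we use. Ma & Scarlett (2026) give general lower bounds for a single known kernel. Ma & Cai (2025) obtain a sum of parametric and nonparametric rates for single-index rewards with an unknown index.

**Unknown Structure.** Zhang et al. (2011) separate linear from nonlinear covariates in offline regression. Chen et al. (2012) and Tyagi & Gärtner (2013) study bandits with a few relevant coordinates and probe many coordinates at once. We borrow this idea, although in their models the other coordinates do not affect the reward. Huang et al. (2021) obtain $\sqrt{d^qT}$ rates for degree-$q$ polynomial rewards on the ball. Our RBF lower bound adapts their argument, so the main new part of the RBF result is the matching upper bound.

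**Model Selection.** Low regret on one instance is known to force high regret on others (Lattimore, 2015; Hadiji, 2019). Informative but costly actions produce explore-then-commit rates in sparse linear bandits (Hao et al., 2020). Theorem 2 combines these two mechanisms. Generic model selection (Cutkosky et al., 2020; Pacchiano et al., 2020) over all partitions relearns the linear component for each one, which gives $\widetilde O(d^{1+q/2}\sqrt T)$ for the RBF kernel. We use elimination tests of the same kind but share the linear component.

## 3 Partially linear bandits with an unknown partition

### 3.1 Notations and definitions

Let $d=p+q$ and $L=\log(2dT)$. For $S\subseteq[d]$, the vector $c_S$ lists the coordinates of $c$ in $S$. The kernel $k$ on $\mathbb R^q$ is RBF or Matérn with $\nu>0$, normalized by $k(z,z)=1$. Its RKHS is $\mathcal H_k$, with feature map $\phi$. Constants, including those in $\lesssim$, depend only on $q$ and $k$. The notation $\widetilde O$ also hides powers of $L$.

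### 3.2 Problem Setting

In round $t$ the agent sees a nonempty compact set $\mathcal A_t\subset\mathbb R^d$ of contexts, selects $c_t\in\mathcal A_t$, and receives $r_t=\mu(c_t)+\xi_t$. Here
$$\mu(c)=\langle\theta,c\rangle+f(c_S),\qquad |S|=q,\quad \theta_S=0,\quad\|f\|_{\mathcal H_k}\le1,$$
and $S$, $\theta$ and $f$ are all unknown. The regret is $\mathrm{Reg}_T=\mathbb E\sum_{t\le T}(\max_{\mathcal A_t}\mu-\mu(c_t))$. The noise is 1-sub-Gaussian conditionally on everything that precedes it. Our lower bounds use independent $\mathcal N(0,1)$ noise.

We work under one of two assumptions. Under either, $|\mu|\le2$.

**Assumption 1 (Cube).** $\mathcal A_t=[0,1]^d$ and $\|\theta\|_1\le1$. The agent knows a set $D\supseteq S$ of size $q+u$, where $0\le u\le p$.

**Assumption 2 (Ball).** $\mathcal A_t$ lies in the Euclidean unit ball and may depend on the past, and $\|\theta\|_2\le1$.

**Remark 1 (Relation to the known partition).** Assumption 1 mirrors the product set in Theorem 4 of Anonymous (2026). We give all features the same range, since different ranges would reveal $S$. The partition is known when $u=0$ and entirely unknown when $u=p$. In both cases our hard instances have $\sqrt p\,\|\theta\|_2\le1$, which is their normalization once the linear features are divided by $\sqrt p$.

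## 4 Main Results

### 4.1 The PartLinElim algorithm

The algorithm works under Assumption 1. It maintains a set $J\subseteq D$ of features found to be nonlinear, a set $Z\subseteq[0,1]^J$ of plausible joint values for them, and an interval $I_i$ for each $i\in D\setminus J$. We call $J$ and the singletons in $D\setminus J$ *blocks*. The constants $C_0,C_1,C_2$ below are sufficiently large.

**Interpolation.** We sample only at a few nodes, chosen as barycentric spanners (Awerbuch & Kleinberg, 2008) for local polynomials. Liu et al. (2021) also use local polynomials for smooth bandits.

**Lemma 1 (Nodes).** *Split $[0,1]^j$, where $0\le j\le q$, into cells of side $1/m$. Every nonempty $Z\subseteq[0,1]^j$ has a subset $Z^\circ$ with at most $(\lceil\nu\rceil+1)^j$ points per cell and the following property. For each $z\in Z$ there are weights $|w_y(z)|\le2$, supported on the points $y\in Z^\circ$ in the cell of $z$, such that $\sum_yw_y(z)P(y)=P(z)$ for every polynomial $P$ of degree at most $\lceil\nu\rceil$ in each variable.*

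*Proof.* See Appendix A. □

**Sign rule.** To run this rule for a feature on an interval $[a,b]$, set the feature to $\frac{a+b}2+\chi_t\frac{b-a}2$, using a fresh uniform sign $\chi_t$ in each round. Once $|\sum_t\chi_tr_t|>2C_1\sqrt{TL}$, commit to the endpoint indicated by the sign of the sum.

**Algorithm 1** `PartLinElim`

**Require:** accuracy $\Delta\in(0,1]$. The algorithm stops when the horizon is reached.

1. Set $J=\emptyset$, let $Z$ consist of the empty tuple, and set $I_i=[0,1]$ for $i\in D$. Throughout, run the sign rule on $[0,1]$ for each $i\notin D$.
2. For $\varepsilon=1,\frac12,\frac14,\dots$, ending with the first $\varepsilon\le\Delta$:
   - **Sample.** Take nodes $Z^\circ$ and $I_i^\circ$ from Lemma 1 with $m=\lceil\varepsilon^{-1/\nu}\rceil$. For $n=\lceil C_2m^q\varepsilon^{-2}L\rceil$ rounds, draw every block independently and uniformly from its nodes.
   - **Estimate.** For each union of blocks $W$ with $|W|\le q$, let $Y_W$ be the product of its node sets. For $y\in Y_W$, compute from this batch
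   $$\widehat M_W(y)=\frac{|Y_W|}n\sum_tr_t\,\mathbf 1\{c_{t,W}=y\}.$$
   - **Test.** Feature $i\in D\setminus J$ passes if some $\beta_i\in\mathbb R$ satisfies
   $$|\widehat M_W(y)-\widehat M_W(y')-\beta_i(y_i-y_i')|\le2\varepsilon$$
   for all $W\ni i$ and all $y,y'\in Y_W$ differing only in coordinate $i$. If a feature fails, add one such $i$ to $J$, replace $Z$ by $Z\times I_i$, and restart this value of $\varepsilon$. Should $|J|$ exceed $q$, play arbitrarily from then on.
   - **Shrink.** Let $G(z)=\sum_yw_y(z)\widehat M_J(y)$. Keep the $z\in Z$ with $G(z)\ge\sup_ZG-2C_0\varepsilon$. Keep the $v\in I_i$ with $\beta_iv\ge\max_{v'\in I_i}\beta_iv'-2C_0\varepsilon$.
3. Fix any $c_J\in Z$, and run the sign rule on $I_i$ for each $i\in D\setminus J$.

### 4.2 Regret Upper Bound

Define the exploration cost and the critical accuracy by
$$H_s(\Delta)=\min\{1,(s+1)\Delta\}\,\Delta^{-2-q/\nu},\qquad \Delta_*=\min\Big\{\Big(\frac{u+1}T\Big)^{\alpha},\ T^{-\frac{\nu}{3\nu+q}}\Big\}.$$
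Substitution gives
$$H_u(\Delta_*)=T\Delta_*=\min\big\{(u+1)^\alpha T^{1-\alpha},\ T^{\frac{2\nu+q}{3\nu+q}}\big\}.\tag1$$

**Theorem 1 (Regret upper bound of `PartLinElim`).** *Under Assumption 1 with the Matérn kernel, let $s$ be the number of $i\in D$ with $\theta_i\ne0$. For every $\Delta\in(0,1]$,*
$$\mathrm{Reg}_T\lesssim T\Delta+L\,H_s(\Delta)+\|\theta\|_0\sqrt{TL}.$$
*In particular, $\Delta=\Delta_*$ gives $\mathrm{Reg}_T\lesssim L\min\{T,\ p\sqrt T+T\Delta_*\}$.*

**Discussion of Theorem 1.** The algorithm need not recover $S$. If a nonlinear feature passes the test, then $f$ is nearly affine in it on the active set, and treating it as linear is harmless.

Two special cases locate the source of the cost. If $u=0$, the bound is $\widetilde O(p\sqrt T+T^{1-\alpha})$, the additive rate of Anonymous (2026). If $\theta=0$, then $\Delta=T^{-\alpha}$ gives $O(LT^{1-\alpha})$ even when $D=[d]$. Hence neither the linear component nor the unknown partition alone multiplies $T^{1-\alpha}$ by a power of $d$.

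The proof, in Appendix B, uses only $|f|\le1$ and local polynomial approximation. It therefore covers the RBF kernel with any $\nu$, giving $O_\eta(L(p+1)T^{1/2+\eta})$ on the cube for every $\eta>0$.

### 4.3 Regret Lower Bound

**Theorem 2 (Regret lower bound).** *Under Assumption 1 with the Matérn kernel, for all $0\le u\le p$ and $T\ge1$, every policy has an instance with*
$$\mathrm{Reg}_T\gtrsim\min\Big\{T,\ \ p\sqrt T+\min\big\{(u+1)^\alpha T^{1-\alpha},\ T^{\frac{2\nu+q}{3\nu+q}}\big\}\Big\}.$$

**Discussion of Theorem 2.** We give every feature in $D$ a small negative slope and hide a bump on $q$ of them. An action that probes a fraction $x$ of the candidate sets must raise at least a fraction $x$ of these features, and it pays for each one. The proof is in Appendix C.

For $\nu<q$ the minimax regret has a plateau in $p$. For example, take $\nu=\frac12$, $q=1$ and $u=p$. Up to logarithms, Theorems 1 and 2 give the following rates.

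| Range of $p$ | Partition known | Partition unknown |
|---|---|---|
| $1\le p\le T^{1/5}$ | $T^{3/4}$ | $p^{1/4}T^{3/4}$ |
| $T^{1/5}\le p\le T^{3/10}$ | $T^{3/4}+p\sqrt T$ | $T^{4/5}$ |
| $T^{3/10}\le p\le T^{1/2}$ | $p\sqrt T$ | $p\sqrt T$ |

### 4.4 Beyond Product Sets

On the ball, an action can make only a few features large, which prevents simultaneous testing.

**Theorem 3 (Upper bounds on the ball).** *Under Assumption 2, suppose that $S$ belongs to a known list of $N\le\binom dq$ candidates.*

1. *For the RBF kernel, some policy has $\mathrm{Reg}_T=\widetilde O((d+\sqrt N)\sqrt T)$.*
2. *For the Matérn kernel and a fixed action set, some policy has $\mathrm{Reg}_T=\widetilde O(N^\alpha T^{1-\alpha}+d\sqrt{NT})$.*

**Theorem 4 (Lower bounds on the ball).** *Under Assumption 2, let every $\mathcal A_t$ be the unit ball, let $p\ge1$, and let $S$ be unrestricted. Every policy has an instance with*

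1. *$\mathrm{Reg}_T\gtrsim\min\{T,(d+d^{q/2})\sqrt T\}$ for the RBF kernel, and*
2. *$\mathrm{Reg}_T\gtrsim\min\{T,\ d\sqrt T+d^{q\alpha}T^{1-\alpha}\}$ for the Matérn kernel.*

**Discussion of Theorems 3 and 4.** With $N=\binom dq$, the RBF bounds match up to logarithms. A known partition ($N=1$) gives $\widetilde O(d\sqrt T)$, so the price is polynomial in $d$ exactly when $q\ge3$. The Matérn bounds match at $d^{q\alpha}T^{1-\alpha}$ when $T\ge d^{q+2+4\nu/q}$.

Anonymous (2026) residualize the linear features by kernel regression, and we use their construction for the Matérn upper bound. For the RBF kernel we reverse the roles and residualize the kernel features by one linear regression shared by all candidates. Each round's error from that regression is charged to a single candidate, so $d$ is not multiplied by $\sqrt N$. The proofs are in Appendices C and D.

## 5 Conclusion

The additive rates for partially linear bandits depend on knowing the partition. For fixed $q$, we determined the cost of not knowing it, up to logarithms, for the Matérn kernel on the cube and for the RBF kernel on the ball. For the Matérn kernel on the ball, our bounds match only for fixed action sets and long horizons. The remaining cases, and the dependence on a growing $q$, are open.

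## A Preliminaries

**Proof of Lemma 1.** Fix a cell that meets $Z$. Map each point of $Z$ in the cell to its vector of monomials of degree at most $\lceil\nu\rceil$ in each variable. Among these vectors, choose a basis of their span whose absolute determinant is at least half the supremum. By Cramer's rule, every vector has coefficients of size at most 2 in this basis. □

The Matérn RKHS is the Sobolev space $H^{\nu+q/2}(\mathbb R^q)$, with an equivalent norm (Wendland, 2005, Corollary 10.13). We use three consequences.

**(F1)** The function $z\mapsto\sum_iz_i$ on $[0,1]^q$ extends to an element of $\mathcal H_k$, by a smooth cutoff.

**(F2)** Fix a cube $Q$. For all sufficiently small $\Delta$ there are $M\gtrsim\Delta^{-q/\nu}$ functions $g_1,\dots,g_M$ with disjoint supports inside $Q$, values in $[0,1]$, maximum 1, and $\|2\Delta g_j\|_{\mathcal H_k}\le\frac12$. Indeed, a fixed smooth bump rescaled to width $h\le1$ has norm $O(h^{-\nu})$, so we may take $h\asymp\Delta^{1/\nu}$.

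**(F3)** If $\|f\|_{\mathcal H_k}\le1$, then on every cube of side $h\le1$ the function $f$ is uniformly within $Ch^\nu$ of a polynomial of degree at most $\lceil\nu\rceil$.

To prove (F3), write $f$ by Fourier inversion. For $|\omega|\le1/h$, replace $e^{i\langle\omega,z\rangle}$ by its Taylor polynomial of degree $\lceil\nu\rceil$ at the center of the cube. Discard the other frequencies. By Cauchy–Schwarz, the squared error is at most a constant times
$$\int\min\{1,h|\omega|\}^{2\lceil\nu\rceil+2}\,|\omega|^{-2\nu-q}\,d\omega\lesssim h^{2\nu}.$$
The RBF space embeds continuously in every Sobolev space, so it satisfies (F3) for every $\nu$.

## B Proof of Theorem 1

On the cube, the regret of an action splits as
$$\Big(\max_{[0,1]^q}f-f(c_S)\Big)+\sum_{i\notin S}\big(\max\{\theta_i,0\}-\theta_ic_i\big)\le3.\tag2$$
We call the first term the block regret and the others the coordinate regrets. Events of probability $O(1/T)$ contribute $O(1)$ to $\mathrm{Reg}_T$ and may be ignored.

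**Step 1: concentration.** Fix a batch. Let $\mu_D(c)=f(c_S)+\sum_{i\in D}\theta_ic_i$ and $b_t=\sum_{i\notin D}\theta_ic_{t,i}$. Let $\bar b$ be the average of $b_t$ over the batch, and put
$$M_W(y)=\mathbb E[\mu_D(c)\mid c_W=y]+\bar b,$$
where the expectation is over the batch's product distribution.

Condition on the past and on the coordinates of $c_t$ outside $D$. Then $|Y_W|r_t\mathbf 1\{c_{t,W}=y\}$ has mean $\mathbb E[\mu_D\mid c_W=y]+b_t$, and its $j$-th absolute moment is at most $C^jj!\,|Y_W|^{j-1}$. The martingale Bernstein inequality gives
$$\Pr\big(|\widehat M_W(y)-M_W(y)|>\varepsilon\big)\le2\exp\big(-n\varepsilon^2/(C|Y_W|)\big).$$
We have $|Y_W|\lesssim m^q$. There are at most $T$ completed batches, each with at most $(d+1)^qT$ pairs $(W,y)$. For large $C_2$, all estimates are therefore $\varepsilon$-accurate with probability at least $1-1/T$. We work on this event.

**Step 2: linear features pass.** If $i\in D\setminus(J\cup S)$, independence of the blocks gives $M_W(y)-M_W(y')=\theta_i(y_i-y_i')$ for every pair in the test. So $i$ passes with $\beta_i=\theta_i$. Hence $J\subseteq S$ always, and there are at most $q$ restarts.

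**Step 3: passing implies a separable approximation.** Consider a batch in which all features pass. Put $U=S\setminus J$, write the argument of $f$ as $(z,v)$ with $z=c_J$ and $v=c_U$, and set $e(z,v)=f(z,v)-\langle\beta_U,v\rangle$.

The set $S$ is a union of blocks, and $M_S$ equals $f$ plus a constant on $Y_S$. By the test, changing one coordinate of $v$ between nodes changes $e$ by at most $4\varepsilon$. For fixed $z\in Z^\circ$, the function $e(z,\cdot)$ therefore varies by at most $4q\varepsilon$ over the nodes. Its average over the nodes is $M_J(z)$ plus a constant independent of $z$. So for some $\kappa\in\mathbb R$,
$$|f(z,v)-\widehat M_J(z)-\langle\beta_U,v\rangle-\kappa|\le(4q+1)\varepsilon\qquad\text{on }Y_S.$$

Apply the tensor product of the interpolation weights. These weights have bounded $\ell_1$ norm, are supported in one cell, and reproduce polynomials of degree at most $\lceil\nu\rceil$. They thus reproduce $\langle\beta_U,v\rangle+\kappa$ exactly and map $\widehat M_J$ to $G$. By (F3), they reproduce $f$ up to $O(m^{-\nu})=O(\varepsilon)$. For large $C_0$ we obtain
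$$|f(z,v)-G(z)-\langle\beta_U,v\rangle-\kappa|\le C_0\varepsilon\qquad\text{on }Z\times\prod_{i\in U}I_i.\tag3$$

For $i\in D\setminus S$, the test with $W=\{i\}$ gives $|(\theta_i-\beta_i)(y-y')|\le4\varepsilon$ for all nodes $y,y'$. Interpolating gives a constant $\kappa_i$ with
$$|\theta_iv-\beta_iv-\kappa_i|\le C_0\varepsilon\qquad\text{on }I_i.\tag4$$

**Step 4: shrinking.** Fix a maximizer $c^*$ of $\mu$, and suppose inductively that $c^*_D$ lies in the active set $Z\times\prod_iI_i$. A restart leaves this set unchanged.

By (3), $c_S^*$ is within $2C_0\varepsilon$ of maximizing $G(z)+\langle\beta_U,v\rangle$ over the active set. This function is a sum over blocks, so each block of $c^*_S$ survives the shrinking step. By (4), $c_i^*$ also survives for $i\in D\setminus S$.

Conversely, every survivor is within $2qC_0\varepsilon$ of maximizing the separable function. Its block regret is then at most $2(q+1)C_0\varepsilon$. Its coordinate regrets in $D$ are at most $4C_0\varepsilon$, and they vanish where $\theta_i=0$.

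By the preceding shrinking step, or trivially when $\varepsilon=1$, the features in $D$ cost $O(\min\{1,(s+1)\varepsilon\})$ per round at accuracy $\varepsilon$. There are $O(L\varepsilon^{-2-q/\nu})$ such rounds, so they cost $O(LH_s(\varepsilon))$ in all. Since $H_s(\varepsilon/2)\ge2H_s(\varepsilon)$ and the last $\varepsilon$ exceeds $\Delta/2$, the sum over $\varepsilon$ is $O(LH_s(\Delta))$. In line 3 the action stays in the active set, so the block regret is $O(\Delta)$ per round.

**Step 5: the sign rule.** Suppose $\theta_i\ne0$ and the rule runs on $[a,b]$. This interval contains $c_i^*$. The sign $\chi_t$ is conditionally independent of the other coordinates, so $\chi_tr_t$ has conditional mean $g=\theta_i(b-a)/2$ and is $O(1)$-sub-Gaussian after centering.

Put $B=C_1\sqrt{TL}$. With probability at least $1-1/T$, for all such $i$ and all $n$, the sum after $n$ randomized rounds is within $B$ of $ng$. Any commitment is then correct. As long as there is no commitment, $n|g|\le3B$. Each randomized round costs at most $2|g|\le1$, so the coordinate's total regret under the rule is at most $6B+1$.

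Adding Steps 4 and 5 proves the first claim. The second follows from (1), $s\le u$ and (2). □

## C Proofs of the Lower Bounds

We use a standard change-of-measure argument.

**Lemma 2.** *Fix an action set and a policy. Let $\mu_0\le0$, and let $\mu_j=\mu_0+b_j$ be finitely many mean functions with $\max\mu_j\ge\Delta$. Let $\bar E$ be the average over $j$ of $E_j=\mathbb E_0\sum_tb_j(c_t)^2$. If $\bar E\le\min\{1/4,\Delta^2T/16\}$, then the regret under some $\mu_j$ is at least $\Delta T/4$.*

*Proof.* Let $n_j$ count the rounds with $b_j(c_t)>\Delta/2$. Under $\mu_j$, each of the other rounds costs at least $\Delta/2$. We have $\mathbb E_0n_j\le4E_j/\Delta^2$ and $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)=E_j/2$. Pinsker's inequality gives
$$\mathbb E_jn_j\le4E_j/\Delta^2+T\sqrt{E_j}/2.$$
By Jensen's inequality, the average of the right side is at most $T/2$. □

### C.1 Proof of Theorem 2

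It suffices to prove the bounds $T\Delta_*$ and $\min\{T,p\sqrt T\}$ separately.

**The nonparametric term.** Let $\Delta=\kappa\Delta_*$ for a small constant $\kappa\in(0,1]$. Take the bumps of (F2) in $Q=[\frac12,1]^q$, with $\kappa$ small enough that $M\ge64$. Put $n=|D|$ and $a=\min\{\Delta/q,1/n\}$. Define
$$\mu_0(c)=-a\sum_{i\in D}c_i,\qquad b_{S,j}(c)=2\Delta\,g_j(c_S)\qquad(S\subseteq D,\ |S|=q,\ j\le M).$$

These instances are admissible. The linear coefficients equal $-a$ on $D\setminus S$ and vanish elsewhere, so $\|\theta\|_1\le1$. The nonlinear component is $-a\sum_iz_i$, with or without $2\Delta g_j(z)$. By (F1) and (F2), its norm is at most $Ca+\frac12\le1$ for small $\kappa$. Placing $c_S$ at the peak of $g_j$ and all other coordinates at zero earns at least $2\Delta-qa\ge\Delta$ under $\mu_0+b_{S,j}$.

Suppose that an action $c$ has $w$ coordinates in $D$ of size at least $\frac12$. At most $\binom wq$ of the values $b_{S,j}(c)$ are nonzero, and $\binom wq/\binom nq\le w/n$. Therefore
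$$\operatorname*{avg}_{S,j}\ b_{S,j}(c)^2\le\frac{4\Delta^2}{M}\cdot\frac wn.$$
The same action has regret at least $aw/2$ under $\mu_0$. Write $R_0$ for the policy's regret under $\mu_0$. Summing over rounds gives
$$\bar E\le\frac{4\Delta^2T}M\le\frac{\Delta^2T}{16}\qquad\text{and}\qquad\bar E\le\frac{8\Delta^2R_0}{anM}.$$

If $R_0\le anM/(32\Delta^2)$, Lemma 2 gives an instance with regret at least $\Delta T/4\gtrsim T\Delta_*$. Otherwise, since $an\ge\min\{1,(u+1)\Delta\}/q$ and $M\gtrsim\Delta^{-q/\nu}$,
$$R_0\gtrsim H_u(\Delta)\ge H_u(\Delta_*)=T\Delta_*.$$

**The linear term.** Suppose $p\ge1$. Fix $S$ and set $f=0$. Give the other $p$ features independent uniform coefficients $\pm b$, where $b=\min\{1/p,1/(2\sqrt T)\}$. Flipping one sign changes the law of the history by at most $2Tb^2\le\frac12$ in relative entropy, and hence by at most $\frac12$ in total variation. Averaged over its sign, coordinate $i$ has regret
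$$\frac b2\Big(\mathbb E_+\sum_t(1-c_{t,i})+\mathbb E_-\sum_tc_{t,i}\Big)\ge\frac{bT}4.$$
Summing over $i$ gives at least $\min\{T,p\sqrt T\}/8$. □

### C.2 Proof of Theorem 4

Let $N=\binom dq\ge(d/q)^q$.

**The linear term.** On the unit ball of $\mathbb R^{p'}$ with $p'\le2T$, every policy has regret at least $p'\sqrt T/(16\sqrt3)$ for some linear reward with $\|\theta\|_2^2=p'^2/(48T)$ (Lattimore & Szepesvári, 2020, Theorem 24.2). Apply this with $f=0$ to $p'=\min\{p,\lfloor\sqrt T\rfloor\}$ of the linear features. Since $p\ge d/(q+1)$, the regret is $\gtrsim\min\{T,d\sqrt T\}$.

**The Matérn term.** Take $\mu_0=0$ and $b_{S,j}(c)=2\Delta g_j(c_S)$, with the bumps of (F2) in $Q=[\frac1{2\sqrt q},\frac1{\sqrt q}]^q$. Every peak is attainable in the unit ball. An action has at most $4q$ coordinates of size at least $1/(2\sqrt q)$, so
$$\bar E\le\binom{4q}q\frac{4\Delta^2T}{NM}\lesssim\frac{T\Delta^{2+q/\nu}}N.$$
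Lemma 2 applies with $\Delta=\kappa\min\{1,(N/T)^\alpha\}$ for a small constant $\kappa$.

**The RBF term.** Let $\ell$ be the length scale. The function $g(z)=e^{-|z|^2/(2\ell^2)}\prod_i(z_i/\ell)$ belongs to the standard orthonormal basis of $\mathcal H_k$ (Steinwart et al., 2006). Let $g_*>0$ be its maximum on the unit ball. For $\Delta\le g_*$, take $\mu_0=0$ and $b_S(c)=\Delta g(c_S)/g_*$.

Since $\sum_S\prod_{i\in S}c_i^2\le|c|^{2q}\le1$, we have $\bar E\le C\Delta^2T/N$. If $N\ge16C$, Lemma 2 with $\Delta=\kappa\min\{1,\sqrt{N/T}\}$ gives regret $\gtrsim\min\{T,\sqrt{NT}\}$. If $N<16C$, the linear term already gives this. □

## D Proof of Theorem 3

We now write $S_*$ for the true set and $S$ for a candidate. We use the following facts.

- Let $\Gamma_n$ be the maximum of $\log\det(I+K)$ over Gram matrices $K$ of $n$ points in $[-1,1]^q$. Then $\Gamma_n=O(\log^{q+1}(2n))$ for the RBF kernel (Srinivas et al., 2010), and $\Gamma_n=O(n^{1-2\alpha}\log(2n))$ for the Matérn kernel (Vakili et al., 2021).
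- Let $v_s$ be predictable vectors in a separable Hilbert space, and let $G_t=I+\sum_{s<t}v_sv_s^*$. With probability at least $1-1/T$, for all $t$,
$$\Big\|\sum_{s<t}v_s\xi_s\Big\|^2_{G_t^{-1}}\le\log\det G_t+2\log T.\tag5$$
Moreover, $\sum_{s<t}\min\{1,\|v_s\|^2_{G_s^{-1}}\}\le2\log\det G_t$ always holds. We call this the potential inequality (Abbasi-Yadkori et al., 2011; Whitehouse et al., 2023).

Both policies assign each round to one candidate before the reward is seen. Let $b=\sqrt{2\log(2NT^2)}$. By Azuma's inequality, with probability at least $1-1/T$,
$$\Big|\sum_{\text{first $n$ rounds of }S}\xi_t\Big|\le b\sqrt n\qquad\text{for all $S$ and $n$.}\tag6$$
Let $n_S$ be the final number of rounds assigned to $S$. As before, we ignore failure events of probability $O(1/T)$.

### D.1 The RBF kernel

**Shared regression.** Let $\Lambda_t=I+\sum_{s<t}c_sc_s^\top$ and $\widehat\theta_t=\Lambda_t^{-1}\sum_{s<t}c_sr_s$. Define the residual features
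$$\psi_{t,S}(c)=\phi(c_S)-\sum_{s<t}(c^\top\Lambda_t^{-1}c_s)\,\phi(c_{s,S}).$$
Expanding $\widehat\theta_t$ gives
$$\mu(c)=c^\top\widehat\theta_t+\langle\psi_{t,S_*}(c),f\rangle+e_t(c),\qquad e_t(c)=c^\top\Lambda_t^{-1}\Big(\theta-\sum_{s<t}c_s\xi_s\Big).\tag7$$
By (5),
$$|e_t(c)|\le\eta_t(c):=\Big(1+\sqrt{d\log(1+T)+2\log T}\Big)\|c\|_{\Lambda_t^{-1}}.$$
The potential inequality gives $\sum_t\eta_t(c_t)^2\lesssim d^2L^2$.

**Private regressions.** For a candidate $S$, let $\sum'$ range over the rounds $s<t$ assigned to $S$, and write $\psi_s=\psi_{s,S}(c_s)$. Define
$$W_{t,S}=I+{\sum}'\psi_s\psi_s^*,\qquad\widehat f_{t,S}=W_{t,S}^{-1}{\sum}'\psi_s\,(r_s-c_s^\top\widehat\theta_s).$$

We have $\sum_{j<s}(c_s^\top\Lambda_s^{-1}c_j)^2\le1$. Thus $\psi_s$ is a combination of the vectors $\phi(c_{j,S})$ whose squared coefficients sum to at most 2. It follows that
$$W_{t,S}\preceq I+2T\sum_{j\le T}\phi(c_{j,S})\phi(c_{j,S})^*.$$
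Repeating each point $2T$ times shows that $\log\det W_{t,S}\le\Gamma:=\Gamma_{2T^2}=\widetilde O(1)$.

Put
$$\beta_{t,S}=1+\sqrt{\Gamma+2\log T}+\Big({\sum}'\eta_s(c_s)^2\Big)^{1/2}.$$
For $S=S_*$, equation (7) shows that the responses are $\langle\psi_s,f\rangle+e_s(c_s)+\xi_s$. The regularization bias, the noise and the errors $e_s$ are bounded by the three respective terms of $\beta_{t,S_*}$. Hence $\|\widehat f_{t,S_*}-f\|_{W_{t,S_*}}\le\beta_{t,S_*}$.

**The policy.** Let $\mu^\pm_{t,S}(c)$ be the two values
$$c^\top\widehat\theta_t+\langle\psi_{t,S}(c),\widehat f_{t,S}\rangle\pm\Big(\eta_t(c)+\beta_{t,S}\|\psi_{t,S}(c)\|_{W_{t,S}^{-1}}\Big),$$
clipped to $[-2,2]$. Then $\mu^-_{t,S_*}\le\mu\le\mu^+_{t,S_*}$.

Choose a surviving candidate $S_t$ and an action $c_t\in\mathcal A_t$ that maximize $\mu^+_{t,S}(c)$. Assign the round to $S_t$, and write $\mu_t^\pm=\mu_{t,S_t}^\pm(c_t)$. Discard a candidate when the sum of $\mu_t^--r_t$ over its $n$ rounds so far exceeds $b\sqrt n$. If no candidate survives, play arbitrarily.

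**Regret.** By (6), $S_*$ is never discarded. Round $t$ therefore costs at most
$$(\mu_t^+-\mu_t^-)+(\mu_t^--\mu(c_t)).$$
A candidate passes its test after each of its rounds except possibly the last. By (6), its total contribution to the second term is at most $(2b+4)\sqrt{n_S}$. These contributions sum to $\widetilde O(\sqrt{NT})$.

For the first term, the potential inequality and Cauchy–Schwarz give
$$\sum_t(\mu_t^+-\mu_t^-)\lesssim\sum_t\eta_t(c_t)+\sum_S\beta_{T+1,S}\sqrt{\Gamma n_S}\lesssim dL\sqrt T+\Big(\Gamma T\sum_S\beta_{T+1,S}^2\Big)^{1/2}.$$
Each round belongs to exactly one candidate, so $\sum_S\beta_{T+1,S}^2\lesssim N(\Gamma+L)+d^2L^2$. This proves part 1. □

### D.2 The Matérn kernel

**A known partition.** Write $c=(x,z)$ with $z=c_S$. We use elimination in batches of lengths $n=1,2,4,\dots$. As in Li & Scarlett (2022), the design within a batch is chosen without looking at that batch's rewards.

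For the first $t$ points of a batch, let $X_t$ be the matrix of linear features and $K_t$ the Gram matrix, and let $k_t(z)=(k(z_s,z))_{s\le t}$. Following Anonymous (2026), set
$$w_t(z)=(K_t+I)^{-1}k_t(z),\qquad\sigma_t^2(z)=1-k_t(z)^\top w_t(z),$$
$$\tilde x_t(c)=x-X_t^\top w_t(z),\qquad V_t=I+X_t^\top(K_t+I)^{-1}X_t.$$
Choose $c_{t+1}$ in the active set to maximize
$$Q_t(c)=d\,\|\tilde x_t(c)\|_{V_t^{-1}}^2+\sigma_t^2(z).$$

The matrix $B_t=V_t^{-1/2}X_t^\top(K_t+I)^{-1/2}$ has operator norm at most 1, which implies $\|\tilde x_t(c)\|_{V_t^{-1}}\le2$. Block inversion gives
$$V_{t+1}=V_t+\frac{\tilde x_t(c_{t+1})\tilde x_t(c_{t+1})^\top}{1+\sigma_t^2(z_{t+1})}.$$
The potential inequality then yields $\sum_{t<n}Q_t(c_{t+1})\lesssim d^2L+\Gamma_n$. Take the $t<n$ that minimizes $Q_t(c_{t+1})$. It depends only on the design, and $Q_t\lesssim(d^2L+\Gamma_n)/n$ on the whole active set.

Drop the index $t$. Let $\mathbf r$, $\mathbf f$ and $\boldsymbol\xi$ collect the first $t$ rewards, values of $f$ and noises. Put
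$$\widehat\theta=V^{-1}X^\top(K+I)^{-1}\mathbf r,\qquad\widehat\mu(c)=\tilde x(c)^\top\widehat\theta+w(z)^\top\mathbf r.$$
If $S=S_*$, then, identifying $\theta$ with its coordinates outside $S$,
$$\widehat\mu(c)-\mu(c)=\tilde x(c)^\top(\widehat\theta-\theta)+\big(w(z)^\top\mathbf f-f(z)\big)+w(z)^\top\boldsymbol\xi.$$
The following bounds hold with probability $1-O(T^{-2})$.

- We have $V^{1/2}(\widehat\theta-\theta)=-V^{-1/2}\theta+B(K+I)^{-1/2}(\mathbf f+\boldsymbol\xi)$, where $\|(K+I)^{-1/2}\mathbf f\|\le1$. Each coordinate of the noise term is 1-sub-Gaussian because the design is fixed. Hence $\|\widehat\theta-\theta\|_V\lesssim\sqrt{dL}$.
- The identity $\sigma^2(z)=\|\phi(z)-\sum_sw(z)_s\phi(z_s)\|^2+\|w(z)\|^2$ bounds the second term by $\sigma(z)$. It also shows that the third term is $\sigma(z)$-sub-Gaussian.
- The function $z\mapsto w(z)^\top\boldsymbol\xi$ has RKHS norm at most $\|\boldsymbol\xi\|\lesssim\sqrt{TL}$. The unit ball of $\mathcal H_k$ is uniformly Hölder by Sobolev embedding. A union bound over a net of $[-1,1]^q$ of size polynomial in $T$ therefore gives $|w(z)^\top\boldsymbol\xi|\lesssim\sqrt L\,(\sigma(z)+1/T)$ for all $z$.

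Thus $|\widehat\mu-\mu|\le\omega_n:=C\sqrt{L(d^2L+\Gamma_n)/n}$ on the active set. Keep the actions within $2\omega_n$ of maximizing $\widehat\mu$. An optimal action survives, and every survivor has regret at most $4\omega_n$. Summing over batches, with probability $1-O(1/T)$ the cumulative gap over the first $n$ rounds is at most
$$R(n)=CL^2\big(d\sqrt n+n^{1-\alpha}\big)\qquad\text{for all }n\le T.$$

**An unknown partition.** Run one copy of this procedure for each candidate, in round-robin order. After cycle $n$, discard every copy whose total reward is more than $R(n)+2b\sqrt n$ below the best surviving total.

Let $\mu^*=\max\mu$. By (6), every total is at most $n\mu^*+b\sqrt n$. The true copy's total is at least $n\mu^*-R(n)-b\sqrt n$, so it survives. Every copy that survives cycle $n$ therefore has cumulative gap at most $2R(n)+4b\sqrt n$. Allowing one further round per copy and using concavity,
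$$\mathrm{Reg}_T\lesssim\mathbb E\sum_S\big(R(n_S)+b\sqrt{n_S}\big)=\widetilde O\big(d\sqrt{NT}+N^\alpha T^{1-\alpha}\big).$$
This proves part 2. □
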